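# Gluon with Interacting Layers

Claude

*Autonomous unpublished manuscript*

### (Minimax Rates for Layer-Wise LMO-based Optimizers)

**Abstract.** The convergence theory of Gluon, the layer-wise framework covering Muon and Scion, rests on a smoothness condition that holds only if the loss is a sum of functions of single layers. We replace its per-layer constants by two nonnegative matrices, so that layers may interact, and study the accuracy attainable with $K$ gradient queries. Our guarantee is the value of a convex program with one variable per layer. Gluon attains it, with suitable radii and averaging windows, in arbitrary norms and under heavy-tailed noise. We also prove a lower bound for all randomized algorithms in spectral geometry. It matches up to an absolute constant for exact gradients with any coupling, and for stochastic gradients in the local form of the original model. Otherwise it matches up to $O(\log^2K)$. In the original model with $p$ layers, we improve the leading term of the best known stochastic complexity by a factor that can reach order $p^2$, even when all noise levels are equal.

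## 1 Introduction

Muon [12] and Scion [13] update each layer of a network through a linear minimization oracle (LMO) over a norm ball. Riabinin et al. [1] unified them as Gluon and proved deterministic and stochastic guarantees with separate smoothness constants for each layer. We ask what survives when layers interact, and what the best possible dependence on these constants is.

We consider
$$\min_{X\in\mathcal S}\ \{f(X):=\mathbb E_\xi[f_\xi(X)]\},\qquad X=[X_1,\dots,X_p],\quad X_i\in\mathcal S_i=\mathbb R^{m_i\times n_i}.$$
The functions $f$ and $f_\xi$ are continuously differentiable, and $f(X^0)-\inf f\le\Delta$ for a given $\Delta>0$. Layer $i$ carries a norm $\|\cdot\|_{(i)}$ with dual $\|\cdot\|_{(i)\star}$. The *gradient profile* is
$$g(X):=\big(\|\nabla_if(X)\|_{(i)\star}\big)_{i=1}^p\in\mathbb R^p_+ .$$
Given weights $w_i>0$, the goal is to make $\langle w,g(X)\rangle$ small. The criteria of [1] are $w_i=1$ and $w_i\propto1/L^1_i$.

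We also fix a partition $\mathcal P$ of the layers into *components* such that $f(X)=\sum_{C\in\mathcal P}f_C(X_C)$. This is no restriction, since the trivial partition with one component is always allowed.

> **Algorithm 1: Gluon with a random schedule**
>
> **Input:** $X^0$, a budget $K$, and for each $C\in\mathcal P$ a finitely supported distribution $\mu_C$ on *rounds* $(t,b)$. Here $t\in\mathbb R^p_+$ is supported on $C$ and $b\in\{1,\dots,K\}$.
>
> 1. Independently for each $C$, draw $J$ uniformly from $\{0,\dots,K-1\}$ and a list of $J$ independent rounds from $\mu_C$. Redraw both until the values of $b$ in the list sum to less than $K$.
> 2. Query $K-1$ stochastic gradients, one at a time, at the current point. All components use these queries and work through their lists in parallel.
> 3. In a round $(t,b)$, each layer $i\in C$ averages its next $b$ stochastic gradients into $M_i$. It then moves by $U_i\in\arg\min\{\langle M_i,U\rangle:\|U\|_{(i)}\le t_i\}$. A component whose list is exhausted stays fixed.
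>
> **Output:** the final point $\hat X$.

This is Gluon with a layer-dependent schedule. The momentum parameter is $1-1/j$ at the $j$th query of a round, and the radius is zero except at the last query.

## 2 The reach of the existing theory

### 2.1 Interacting layers

The analysis in [1] assumes that, for all $i$, $X$ and $Y$,
$$\|\nabla_if(X)-\nabla_if(Y)\|_{(i)\star}\le\big(L^0_i+L^1_ig_i(X)\big)\|X_i-Y_i\|_{(i)}.\tag{1}$$
Its *local form* requires (1) only when $L_i^1\|X_i-Y_i\|_{(i)}\le1$. In either form, taking $X_i=Y_i$ shows that $\nabla_if$ depends only on $X_i$. Hence $f=\sum_if_i(X_i)$, and the layers cannot interact.

Qian et al. [2] keep (1). Drop-Muon [3] updates random subsets of layers, in the spirit of parallel coordinate descent [10], and optimizes its own upper bound over the sampling. Its deterministic analysis uses a diagonal descent inequality for each subset. Its stochastic analysis imposes (1) within each subset.

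We instead take matrices $L^0\in[0,\infty)^{p\times p}$ and $L^1\in[0,\infty]^{p\times p}$. We write $L^0_i,L^1_i$ for their diagonal entries and require $0<L^0_i+L^1_i<\infty$. With $0\cdot\infty=0$, define the admissible radii and the curvature form by
$$\mathcal T:=\{t\in\mathbb R_+^p:(L^1t)_i\le1\text{ whenever }t_i>0\},\qquad \omega(t,g):=\sum_{i,j\in\operatorname{supp}t}(L^0_{ij}+L^1_{ij}g_i)\,t_it_j .$$

**Assumption 1 (Coupled $(L^0,L^1)$-smoothness).** For all $X$, all $t\in\mathcal T$ and all $U$ with $\|U_i\|_{(i)}\le t_i$ for every $i$,
$$f(X+U)\le f(X)+\langle\nabla f(X),U\rangle+\tfrac12\omega(t,g(X)).$$

An entry $L^1_{ij}=\infty$ means that nothing is assumed about moving layers $i$ and $j$ together.

### 2.2 Heterogeneous noise

**Assumption 2.** The stochastic gradient is unbiased, and for some $\alpha\in(1,2]$ and all $X$ and $i$,
$$\mathbb E\|\nabla_if_\xi(X)-\nabla_if(X)\|_{(i)\star}^\alpha\le\sigma_i^\alpha .$$

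The noise model of [1] is $\alpha=2$ with equal $\sigma_i$. Put $\nu:=\alpha/(\alpha-1)\ge2$. Let $r_i\ge1$ be a constant such that all martingale difference sequences in $\mathcal S_i$ satisfy
$$\mathbb E\Big\|\sum_kZ_k\Big\|_{(i)\star}^2\le r_i\sum_k\mathbb E\|Z_k\|_{(i)\star}^2 .\tag{2}$$
Euclidean layers have $r_i=1$. For spectral layers, comparing the nuclear and Frobenius norms gives $r_i=\min\{m_i,n_i\}$. When $\alpha=2$ we write $\bar\sigma_i:=\sqrt{r_i}\,\sigma_i$. The stochastic proof in the first version of [1] treats the dual norm as Euclidean, so we restore this factor when quoting it.

Sharp results are known for a single norm. Liang and Luo [4] settle the Euclidean $(L^0,L^1)$-smooth case. Hübler et al. [5] and Zhang and Lin [6] show that the rank factor is necessary in spectral geometry. For scalar layers and $L^1=0$, Jiang et al. [7] prove a noiseless lower bound for deterministic methods. They also prove a stochastic one, specific to AdaGrad, which features $(\sum_i(L_i^0\sigma_i^2)^{1/3})^3$. None of these works treats a coupling matrix.

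## 3 Contributions

$\diamond$ **Guarantees for interacting layers.** Theorem 1 extends [1, Theorem 1] to every pair of coupling matrices and recovers it, constants included, for diagonal ones. Theorem 2 is the stochastic counterpart.

$\diamond$ **A faster rate in the original model.** Under the hypotheses of [1], Corollary 3 improves [1, Theorem 2] and the sharper bound for Gluon in [2].

$\diamond$ **Lower bounds for every coupling.** Theorem 4 holds for all randomized algorithms, all budgets and all parameter values. It turns the worst gradient profile into a hard function (Lemma 3).

**Table 1.** Coefficient of $\varepsilon^{-4}$ in the complexity for $\alpha=2$.

| Result | Model | Coefficient | Lower bound |
|---|---|---|---|
| [1], $w_i=1/L^1_i$ | separable | $(\Delta+\sum w_i\bar\sigma_i+\sum w_i^2L^0_i)^4$, up to logs | none |
| [2], plain Gluon | separable | $\Delta(\sum w_i^2L^0_i)(\sum w_i\bar\sigma_i)^2$ | none |
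| [4, 5, 6] | one norm | $\Delta L^0\bar\sigma^2$ | matching |
| **Corollary 3** | separable | $\Delta\big(\sum(w_i^4L^0_i\bar\sigma_i^2)^{1/3}\big)^3$ | matching |
| **Corollary 3** | unrestricted interaction | $\Delta\big(\sum w_i(L^0_i\bar\sigma_i^2)^{1/4}\big)^4$ | matching up to logs |

## 4 Main theory and results

### 4.1 Examples of models in the framework

$\diamond$ **Separable model.** The matrices are diagonal and $\mathcal P$ consists of singletons. By integration along segments, this covers every $f$ satisfying the local form of (1).

$\diamond$ **Within-layer model.** Here $L^1_{ij}=\infty$ for all $i\ne j$ and $\mathcal P$ is trivial. It suffices that the local form of (1) hold for points that differ only in layer $i$.

$\diamond$ **Bounded interactions.** A function with Lipschitz gradient satisfies Assumption 1 with $L^1=0$, where $L^0_{ij}$ is a Lipschitz constant of $\nabla_if$ in $X_j$. The function $e^{x_1+x_2}$ satisfies it with $L^0=0$ and all $L^1_{ij}=2$.

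### 4.2 Convergence results

With exact gradients, the decrease that one step can guarantee is
$$D(g):=\max_{t\in\mathcal T}\big\{\langle t,g\rangle-\tfrac12\omega(t,g)\big\}.\tag{3}$$
Deterministic Gluon takes the LMO step of Algorithm 1 at every iteration, with $M_i=\nabla_if(X^k)$ and radii $t^k$.

**Theorem 1.** *Let Assumption 1 hold, and let $t^k$ be a maximizer in (3) for $g=g(X^k)$. Then, for all $K$ and all weights $w$,*
$$\frac1K\sum_{k=0}^{K-1}\langle w,g(X^k)\rangle\le\mathcal E^{\rm det}_K:=\max\{\langle w,g\rangle:g\ge0,\ D(g)\le\Delta/K\}.$$

**Diagonal matrices.** A maximizer is $t_i=g_i/(L^0_i+L^1_ig_i)$, the rule of [1]. Cauchy–Schwarz gives $\langle w,g\rangle^2\le2D(g)\sum_iw_i^2(L^0_i+L^1_ig_i)$. So accuracy $\varepsilon$ is reached once
$$K\ge\frac{2\Delta\sum_iw_i^2L^0_i}{\varepsilon^2}+\frac{2\Delta\max_iw_iL^1_i}{\varepsilon}.$$
For the weights used there, this is [1, Theorem 1].

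**Bounded interactions.** If $L^1=0$, then $D(g)=\max_{t\ge0,\,t\neq0}\langle t,g\rangle^2/(2t^\top L^0t)$. Therefore $\mathcal E_K^{\rm det}=\sqrt{2\Delta\Lambda/K}$, where
$$\Lambda:=\max\{\langle w,a\rangle^2:\ a\ge0,\ \langle a,t\rangle^2\le t^\top L^0t\text{ for all }t\ge0\}.$$
One could instead majorize $t^\top L^0t$ by a diagonal form and use the previous paragraph, but the resulting constant is at least $w^\top L^0w$.

For example, let $w=\mathbf 1$ and let $L^0$ be the identity plus the adjacency matrix of the balanced complete bipartite graph. Then $w^\top L^0w=p+p^2/2$. Testing with the indicators of the two sides gives $\Lambda\le2p$. As in [3], the gain comes from leaving some layers fixed.

**Conflict graphs.** Let the matrices be diagonal, except that $L^1_{ij}=\infty$ on the edges of a graph. Then $D(g)$ is the largest weight of an independent set, with vertex weights $g_i^2/(2L^0_i+2L^1_ig_i)$. This is at least the total weight divided by the fractional chromatic number $\chi_f$. So the diagonal bound holds with $\chi_f\Delta$ in place of $\Delta$.

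Coloring is a known device in coordinate descent [11]. Theorem 4 shows that its cost can be unavoidable: for $L^0=0$ and $L^1_i=w_i=1$, linear programming duality gives $\mathcal E^{\rm det}_K=2\chi_f\Delta/K$.

### 4.3 Stochastic case

Define the error of a window of length $b$ by
$$e_i(b):=8\sigma_i\min\{1,r_i/b\}^{1/\nu}\quad(1\le b<K),\qquad e_i(K):=0 .$$
A round with $b=K$ is never executed. It records that $\Delta$ limits the size of the gradient regardless of the noise.

The gain of a round, and the best gain per query in component $C$, are
$$\Gamma(t,b;g):=\langle t,g-e(b)\rangle-\tfrac12\omega(t,g),\qquad R_C(g):=\sup_{\substack{t\in\mathcal T,\ \operatorname{supp}t\subseteq C\\ b\in\{1,\dots,K\}}}\frac{\Gamma(t,b;g)}b .$$
Since $\Gamma$ is affine in $g$, the function $R:=\sum_CR_C$ is convex. It is nonnegative and $R(0)=0$. Set
$$\mathcal E_K(\Delta):=\max\{\langle w,g\rangle:g\ge0,\ R(g)\le\Delta/K\}.\tag{4}$$
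For $\sigma=0$ and the trivial partition, this equals $\mathcal E_K^{\rm det}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $K\ge1$, and let $\varepsilon>\mathcal E_K(\Delta)$. There are distributions $\mu_C$, depending only on $\varepsilon$ and the parameters in (4), for which Algorithm 1 satisfies $\mathbb E\langle w,g(\hat X)\rangle\le\varepsilon$.*

In the two extreme models, (4) has a closed form up to constants. For $q\in\{1,2,1+\nu,2+\nu\}$, put
$$c_{i,1}=L^1_i,\qquad c_{i,2}=L^0_i,\qquad c_{i,1+\nu}=L^1_ir_i\sigma_i^\nu,\qquad c_{i,2+\nu}=L^0_ir_i\sigma_i^\nu .$$

**Corollary 3.** *Let $A_q$ be the norm of the vector $(w_ic_{i,q}^{1/q})_{i=1}^p$, taken in $\ell_{q/(q-1)}$ for the separable model and in $\ell_1$ for the within-layer model. Then*
$$\max_qA_q(\Delta/K)^{1/q}\le\mathcal E_K(\Delta)\le32\sum_qA_q(\Delta/K)^{1/q}.$$
*The upper bound holds for all $K$. The lower bound holds for all $K$ when restricted to $q\in\{1,2\}$, and in full for all sufficiently large $K$.*

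**Convergence rate.** Under the hypotheses of [1], accuracy $\varepsilon$ therefore costs $O(N_\varepsilon)$ stochastic gradients, where
$$N_\varepsilon:=\Delta\left[\frac{\max_iw_iL^1_i}{\varepsilon}+\frac{\sum_iw_i^2L^0_i}{\varepsilon^2}+\frac{\big(\sum_i(w_i^3L^1_i\bar\sigma_i^2)^{1/2}\big)^2}{\varepsilon^3}+\frac{\big(\sum_i(w_i^4L^0_i\bar\sigma_i^2)^{1/3}\big)^3}{\varepsilon^4}\right].$$
There is no logarithm, unlike in [1], and no term independent of $\Delta$, unlike in [2]. By Hölder's inequality,
$$\Big(\sum_i(w_i^4L^0_i\bar\sigma_i^2)^{1/3}\Big)^3\le\Big(\sum_iw_i^2L^0_i\Big)\Big(\sum_iw_i\bar\sigma_i\Big)^2,$$
and the right side is the coefficient in [2]. For $w_i=\bar\sigma_i=1$ and $L^0=\operatorname{diag}(1,p^{-3},\dots,p^{-3})$, the left side is at most $8$ and the right side is at least $p^2$. For Euclidean layers with $L^1=0$, SGD with tuned block stepsizes also reaches the smaller coefficient. Here it holds for all norms and all $L^1$.

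**Explicit radii.** In the separable model with $\alpha=2$, one round per layer suffices. Given $K\ge N_\varepsilon$, put $\theta=\Delta/(K\varepsilon)$ and
$$b_i=\min\Big\{K,\ \Big\lfloor\frac1{\theta w_iL^1_i}\Big\rfloor,\ 1+\Big\lfloor\Big(\frac{\bar\sigma_i}{\theta w_iL^0_i}\Big)^{2/3}\Big\rfloor\Big\},\qquad t_i=\theta w_ib_i,\tag{5}$$
where division by zero gives $\infty$. This schedule has accuracy $43\varepsilon$ (Appendix D.3). Noisy, flat layers receive long windows and take rare, large steps.

### 4.4 Lower bounds

Let $m:=1$ if $\sigma=0$. Otherwise let
$$m:=\min\big\{\max_{C\in\mathcal P}|C|,\ \lceil\log_2(2K)\rceil^2\big\}.$$
The square may be dropped when all $r_i$ are equal.

**Theorem 4.** *Fix $L^0,L^1,\mathcal P,\alpha,\sigma,w,\Delta,K$ and integers $r_i\ge1$. Equip $\mathcal S_i=\mathbb R^{r_i\times n_i}$ with the spectral norm, where $n_i\ge2^{18}pK^3$. Consider any randomized algorithm that makes at most $K$ queries, each returning $f_\xi(X)$ and $\nabla f_\xi(X)$ for a fresh $\xi$. There is an instance with these parameters, satisfying Assumptions 1 and 2, on which its output obeys*
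$$\mathbb E\langle w,g(\hat X)\rangle\ge c\,\mathcal E_K(\Delta/m)\ge\frac cm\,\mathcal E_K(\Delta),$$
*where $c>0$ is an absolute constant. In the separable model, $m=1$ and the instance also satisfies the local form of (1).*

Thus Theorem 1 is optimal up to an absolute constant for every coupling, and so is Theorem 2 in the separable model. The case $r_i=1$ gives Euclidean layers.

## 5 Conclusion and future work

The program (4) describes how curvature, coupling and noise limit layer-wise optimization. When noise and coupling are both present, the factor $m$ remains open.

The results concern oracle complexity. In general (3) contains the maximum-weight independent set problem. The stochastic schedule uses the horizon and the problem constants, whereas the schedule in [1] needs only $L^1$. Finally, Theorem 4 requires wide spectral layers, and other geometries may admit better rates.

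## A Auxiliary lemmas

For a set $S$ of layers, $t_S$ denotes $t$ with its entries outside $S$ set to zero.

**Lemma 1.** *If $0\le t'\le t\in\mathcal T$, then $t'\in\mathcal T$. For $t\in\mathcal T$ and $g\ge0$, we have $\omega(t,g)\le t^\top L^0t+\langle t,g\rangle$. The maxima in (3) and (4) are attained.*

*Proof.* The first two claims follow from the definitions.

The set $\mathcal T$ is a finite union of closed polyhedra, and the objective in (3) is continuous on each. Each coordinate is either bounded by $1/L^1_i$ or penalized by $L^0_it_i^2/2$ with $L^0_i>0$. So (3) is attained.

The feasible set in (4) is closed and contains $0$. It is bounded, because single-layer rounds with $b=K$ force $g_i^2\le2\Delta(L^0_i+L^1_ig_i)$. ∎

**Lemma 2.** *Let $Z_1,\dots,Z_b$ be martingale differences in $\mathcal S_i$ with $\mathbb E\|Z_k\|_{(i)\star}^\alpha\le\sigma_i^\alpha$. Then*
$$\mathbb E\Big\|\frac1b\sum_kZ_k\Big\|_{(i)\star}\le4\sigma_i\min\{1,r_i/b\}^{1/\nu}.$$

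*Proof.* This is a standard truncation argument. Drop the index $i$. If $b\le r$ or $\sigma=0$, use the triangle inequality.

Otherwise put $\lambda=\sigma(b/r)^{1/\alpha}$, and let $Z_k'$ be $Z_k\mathbf 1\{\|Z_k\|_\star\le\lambda\}$ minus its conditional mean. Then
$$\mathbb E\|Z_k'\|_\star^2\le4\lambda^{2-\alpha}\sigma^\alpha,\qquad\mathbb E\|Z_k-Z_k'\|_\star\le2\lambda^{1-\alpha}\sigma^\alpha .$$
Apply (2) to the $Z_k'$ and the triangle inequality to the remainders. Each part contributes at most $2\sigma(r/b)^{1/\nu}$. ∎

The next lemma says that the curvature form dominates a rank-one form in the direction of any given profile.

**Lemma 3.** *For $g\ge0$ and $t\in\mathcal T$, we have $\langle t,g\rangle^2\le4D(g)\,\omega(t,g)$.*

*Proof.* We may assume $\tau:=\langle t,g\rangle>0$. Small multiples of $t$ then show that $D:=D(g)>0$. Put $u=(2D/\tau)t$ and $S=\{i\in\operatorname{supp}t:(L^1u)_i\le1\}$. Then $u_S\in\mathcal T$, so
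$$2D=\langle u_S,g\rangle+\sum_{i\notin S}g_iu_i\le D+\tfrac12\omega(u_S,g)+\sum_{i\notin S}g_iu_i(L^1u)_i\le D+\omega(u,g).$$
The last step holds because the two terms use disjoint rows of $\omega(u,g)$. Since $\omega(u,g)=4D^2\omega(t,g)/\tau^2$, the claim follows. ∎

## B Remarks on the theoretical results

**Why the local form of (1).** The global form degenerates when $L^0_i=0<L^1_i$. Take LMO steps of radius $1/L^1_i$ in layer $i$ from any point $Y^0$. Then (1) gives $g_i(Y^0)\le(1+k)g_i(Y^k)$, while step $k$ decreases $f$ by at least $g_i(Y^k)/(2L^1_i)$. Since $f$ is bounded below and the harmonic series diverges, $g_i\equiv0$. So Theorem 4 cannot hold for the global form at all parameter values.

**The noise model of [2].** That paper bounds the Euclidean variance by $\sigma^2$ and assumes $\|\cdot\|_{(i)\star}\le\rho\|\cdot\|_2$. Our upper bounds use the noise only through the error of an average, so the bound $O(N_\varepsilon)$ holds there with $\bar\sigma_i=\rho\sigma$. The variance-reduced rates of [2] need an additional smoothness assumption on $f_\xi$, which we do not make.

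## C Deterministic case

*Proof of Theorem 1.* The LMO step satisfies $\langle\nabla f(X^k),U\rangle=-\langle t^k,g(X^k)\rangle$. Assumption 1 therefore gives
$$f(X^{k+1})\le f(X^k)-D(g(X^k)).$$
The function $D$ is convex, being a maximum of affine functions. Telescoping and Jensen's inequality give $D\big(\frac1K\sum_kg(X^k)\big)\le\Delta/K$. So the average profile is feasible for the program defining $\mathcal E^{\rm det}_K$. ∎

## D Stochastic case

### D.1 Proof of Theorem 2

**Step 1: a bound for arbitrary distributions.** Let each $\mu_C$ use radii in $\mathcal T$. Put $\bar b_C=\mathbb E_{\mu_C}[b]$ and
$$\ell_C(g):=\mathbb E_{\mu_C}[\Gamma(t,b;g)]/\bar b_C .$$
This function is affine and depends only on $g_C$. We claim that
$$\sum_C\ell_C\big(\mathbb E\,g(\hat X)\big)\le\Delta/K.\tag{6}$$

Fix $C$ and condition on the lists of the other components. Consider an auxiliary run in which $C$ draws independent rounds $(t^j,b^j)\sim\mu_C$ for $j\ge0$. It executes the first
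$$N:=\min\{j:b^0+\dots+b^{j-1}\ge K\}\le K$$
of them, and a round with $b=K$ uses the exact gradient. Let $Y^j$ be the value of $X_C$ before round $j$. The profile $g_C$ depends only on $X_C$, so we may write $g_C(Y^j)$.

During a round, $X_C$ is fixed, and hence so is $\nabla_if$ for $i\in C$. With $\delta_i=\|M_i-\nabla_if\|_{(i)\star}$,
$$\langle\nabla_if,U_i\rangle\le-t_i\|M_i\|_{(i)\star}+t_i\delta_i\le-t_i(g_i-2\delta_i).$$
Conditionally on the past and on the current round, Lemma 2 gives $2\mathbb E\delta_i\le e_i(b)$. This is trivial for $b=K$. By Assumption 1, the conditional expected decrease of $f_C$ is at least $\Gamma(t^j,b^j;g_C(Y^j))$.

Round $j$ is drawn independently of the event $\{j<N\}$ and of $Y^j$. Summing over $j$ gives
$$\Delta_C:=f_C(X^0_C)-\inf f_C\ \ge\ \bar b_C\sum_{j=0}^{K-1}\mathbb E\big[\mathbf 1\{j<N\}\,\ell_C(g_C(Y^j))\big].$$

The event $\{j<N\}$ is exactly the event that Algorithm 1 would accept the first $j$ rounds as its list. On this event none of those rounds has $b=K$, so the auxiliary and actual runs agree through them. Also $\sum_j\mathbb P(j<N)=\mathbb EN$. The sum above therefore equals $\mathbb EN\cdot\ell_C(\mathbb Eg(\hat X))$.

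Wald's identity gives $\bar b_C\,\mathbb EN=\mathbb E[b^0+\dots+b^{N-1}]\ge K$. Since $\Delta_C\ge0$, we obtain $\ell_C(\mathbb Eg(\hat X))\le\Delta_C/K$. Averaging over the other lists and using $\sum_C\Delta_C\le\Delta$ proves (6).

**Step 2: choosing the distributions.** Let $\Sigma=\{g\ge0:\langle w,g\rangle=\varepsilon\}$. Since $\varepsilon>\mathcal E_K(\Delta)$, every $g\in\Sigma$ admits a tuple of rounds $(t^C,b^C)_{C\in\mathcal P}$ with
$$\sum_C\Gamma(t^C,b^C;g)/b^C>\Delta/K .$$
By compactness, finitely many tuples suffice for all of $\Sigma$. By von Neumann's minimax theorem, some convex combination $\ell$ of the corresponding affine functions exceeds $\Delta/K$ on all of $\Sigma$.

Let $\lambda_C$ be the marginal of this combination on the rounds of $C$. Choose $\mu_C(t,b)$ proportional to $\lambda_C(t,b)/b$. Then $\sum_C\ell_C=\ell$.

Since $\ell(0)\le0$, for $s\ge1$ and $g\in\Sigma$ we have
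$$\ell(sg)=s\ell(g)-(s-1)\ell(0)>\Delta/K .$$
So (6) forces $\langle w,\mathbb Eg(\hat X)\rangle<\varepsilon$. ∎

### D.2 Proof of Corollary 3

Let $R_i(u)$ be the supremum of $\Gamma/b$ over rounds that move only layer $i$, when $g_i=u$. Then $R(g)=\sum_iR_i(g_i)$ in the separable model, and $R(g)=\max_iR_i(g_i)$ in the within-layer model. Write $H=L^0_i+L^1_iu$.

*Upper bound.* For $u>0$, take $t_i=u/(2H)$ and $b=\min\{K,1+\lfloor r_i(16\sigma_i/u)^\nu\rfloor\}$. Then $e_i(b)\le u/2$, so $\Gamma\ge u^2/(8H)$. With $\lambda_i=R_i(u)$, this gives
$$1\le8\lambda_iHb/u^2\le8\lambda_i\sum_q16^{q-1}c_{i,q}u^{-q}.$$
One of the four terms on the right is at least $1/4$. Hence $u\le32\sum_q(c_{i,q}\lambda_i)^{1/q}$.

Multiply by $w_i$ and sum over $i$. In the separable model, apply Hölder's inequality with $\sum_i\lambda_i\le\Delta/K$. In the within-layer model, use $\lambda_i\le\Delta/K$.

*Lower bound.* Fix $q$. Take $\lambda_i=\pi_i\Delta/K$ and $u_i=(c_{i,q}\lambda_i)^{1/q}$. In the separable model, $\pi$ is a probability vector giving equality in Hölder's inequality. In the within-layer model, $\pi=\mathbf 1$. In both cases $\langle w,u\rangle=A_q(\Delta/K)^{1/q}$.

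It remains to show that $R_i(u_i)\le\lambda_i$ whenever $u_i>0$. We always have $\Gamma\le u_i^2/(2H)$, which settles $q\in\{1,2\}$.

Let $q=j+\nu$ with $j\in\{1,2\}$. As $K\to\infty$ we have $u_i\to0$, so eventually $u_i\le\sigma_i$. A positive gain then requires $b=K$ or $b\ge r_i(\sigma_i/u_i)^\nu$. Consequently
$$R_i(u_i)\le\max\{u_i^j/(c_{i,j}K),\ u_i^q/c_{i,q}\},$$
which is at most $\lambda_i$ for large $K$. ∎

### D.3 The explicit schedule

The condition $K\ge N_\varepsilon$ gives $\theta A_q^q\le\varepsilon^{q-1}$ for $q=1,\dots,4$. In particular $b_i\ge1$ in (5). Since $L^1_it_i\le1$, the point-mass distributions given by (5) have
$$\ell_{\{i\}}(g)\ge\theta w_i\big(g_i/2-e_i(b_i)-L^0_it_i/2\big).$$
Moreover $e_i(b_i)\le8\bar\sigma_i(2\theta w_iL^1_i)^{1/2}+8\bar\sigma_i^{2/3}(\theta w_iL^0_i)^{1/3}$. Substituting in (6),
$$\mathbb E\langle w,g(\hat X)\rangle\le2\varepsilon+\theta A_2^2+23(\theta A_3^3)^{1/2}+17(\theta A_4^4)^{1/3}\le43\varepsilon .$$

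## E Lower bound

Several ingredients come from earlier work. Chain functions come from [8], and the random masking of the next link comes from [9]. A chain whose curvature is controlled by its gradient appears in [4]. Distributing chains over matrix rows follows [5, 6], and splitting $\Delta$ among layers follows [7]. The chain below is built to allow $L^0=0$, and Lemma 3 lets us share it among interacting layers.

### E.1 A hard chain

Norms in this subsection are Euclidean. Fix $T\ge1$ and unit vectors $v_1,\dots,v_T\in\mathbb R^n$. For $x=(x_1,\dots,x_T)\in(\mathbb R^n)^T$, put
$$s_k=\sqrt{1+\|x_k\|^2},\qquad y_k=\langle v_k,x_k\rangle/s_k,\qquad y_0=1 .$$
Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/16]$ and $1$ on $[1/8,\infty)$. Define
$$P_k=\Psi(y_{k-1})(1+y_k),\qquad F=\sum_{k=1}^T(s_k-P_k)-2s_Ty_T\Psi(y_T),\qquad h=\phi(F),$$
where $\phi(u)=u+2T$ for $u\ge-T$ and $\phi(u)=Te^{1+u/T}$ otherwise. The part of $h$ to be masked is
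$$W=-\sum_{k=1}^T\Theta_kP_k,\qquad\Theta_k=1-\Psi\Big(128\sum_{l\ge k}(y_l-1/32)_+^2\Big).$$
Both $h$ and $W$ are continuously differentiable.

**Lemma 4.** *There is an absolute constant $B\ge1$ with the following properties.*

- *(a) $h>0$ and $h(0)\le3T$. If $y_T\le1/16$, then $\|\nabla h\|\ge1/12$.*
- *(b) $\|\nabla h(x')-\nabla h(x)\|\le B\|x'-x\|$. If $\|x'-x\|\le1$, then $B$ may be replaced by $B\min\{1,\|\nabla h(x)\|\}$.*
- *(c) $\|\nabla W\|\le B$.*
- *(d) Let $0\le k<T$. On the open set where $y_l<1/32$ for all $l>k$, the function $h-W$ is given by a formula involving no $v_l$ with $l>k$. On the same set, $W$ is given by a formula involving no $v_l$ with $l>k+1$.*

*Proof.* Put $\hat x_k=x_k/s_k=\nabla s_k$. Direct differentiation gives
$$\nabla y_k=(I-\hat x_k\hat x_k^\top)v_k/s_k,\qquad\|\nabla y_k\|\le1/s_k,\qquad\|\nabla^2y_k\|\le6/s_k^2,\qquad\|\nabla^2s_k\|\le1 .$$
So every summand of $F$, including the last, has bounded first and second derivatives. Each involves at most two consecutive blocks. Hence $\|\nabla^2F\|\le B_1$ and $\|\nabla F\|\le B_1\sqrt T$ for an absolute constant $B_1$.

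We next show that
$$\|\nabla F\|\ge1/12\quad\text{everywhere}.\tag{7}$$
If all $y_k>1/8$, then $\langle v_T,\nabla_{x_T}F\rangle=y_T-2-(1-y_T^2)/s_T\le-1$.

Otherwise let $k$ be the first index with $y_k\le1/8$. Then $\Psi(y_{k-1})=1$, and
$$\nabla_{x_k}F=\lambda\hat x_k-a\nabla y_k\qquad\text{with }\lambda\in[3/4,1],\ a\ge1 .$$
Indeed, for $k<T$ we have $\lambda=1$ and $a=1+\Psi'(y_k)(1+y_{k+1})$. For $k=T$ we have $\lambda=1-2y_T\Psi(y_T)$ and $a=1+2s_T(\Psi(y_T)+y_T\Psi'(y_T))$.

If $a/s_k\ge\lambda/4$, then
$$\langle v_k,\nabla_{x_k}F\rangle\le\lambda\big(y_k-(1-y_k^2)/4\big)\le-31\lambda/256\le-1/12 .$$
If $a/s_k<\lambda/4$, then $s_k>4$ and $\|\hat x_k\|>3/4$, so $\|\nabla_{x_k}F\|\ge\lambda/2$. This proves (7).

(a) We have $\phi>0$ and $h(0)=3T-1$. If $y_T\le1/16$, then $F\ge-T$. Hence $h=F+2T$ and $\nabla h=\nabla F$ there, and (7) applies.

(b) Write $\nabla h=\varrho\nabla F$ with $\varrho=\min\{1,e^{1+F/T}\}$. The function $\log\varrho$ is $B_1/\sqrt T$-Lipschitz, so
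$$\|\nabla h(x')-\nabla h(x)\|\le(B_1+B_1^2)\max\{\varrho(x),\varrho(x')\}\,\|x'-x\| .$$
The maximum is at most $1$. If $\|x'-x\|\le1$, it is also at most $e^{B_1}\varrho(x)\le12e^{B_1}\|\nabla h(x)\|$, by (7).

(c) Let $j\ge0$ be the largest index with $y_j>1/16$. For $k\le j$, both $\Theta_k$ and its gradient vanish. For $k\ge j+2$, both $P_k$ and its gradient vanish. So only $k=j+1$ can contribute to $\nabla W$.

The quantities $P_k$, $\nabla P_k$ and $\Theta_k$ are bounded. Where $\nabla\Theta_k\ne0$, we have $\sum_{l\ge k}(y_l-1/32)_+^2\le1/1024$. The vectors $\nabla y_l$ lie in different blocks, so $\|\nabla\Theta_k\|\le8\sup\Psi'$.

(d) On this set, $h=F+2T$, the last term of $F$ vanishes, $\Theta_{k+1}=1$, and $P_l=0$ for $l\ge k+2$. Therefore
$$h-W=2T+\sum_ls_l-\sum_{l\le k}(1-\Theta_l)P_l,\qquad W=-\sum_{l\le k}\Theta_lP_l-P_{k+1},$$
and the sums inside each $\Theta_l$ may be stopped at index $k$. ∎

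### E.2 Proof of Theorem 4

The second inequality in the theorem follows from convexity of $R$ and $R(0)=0$. For the first, translate so that $X^0=0$. Let $\gamma$ be a maximizer for $\mathcal E_K(\Delta/m)$, so that $R(\gamma)\le\Delta/(mK)$.

**Step 1: grouping the layers.** For each $i$ with $\gamma_i>0$, let $b_i$ be the smallest element of $\{2^j:j\ge0,\ 2^j<K\}\cup\{K\}$ with $e_i(b_i)\le\gamma_i/2$. Let $\rho_i$ be the largest power of two not exceeding $\min\{r_i,b_i\}$.

If $b_i>1$, the preceding element $b'\ge b_i/2$ has $e_i(b')>\gamma_i/2$. Since $\min\{1,r_i/b'\}\le4\rho_i/b_i$ and $\nu\ge2$,
$$\gamma_i\le32\sigma_i(\rho_i/b_i)^{1/\nu}\qquad\text{whenever }b_i>1.\tag{8}$$

Within each component, group these layers into classes $I$ with a common pair $(b_I,\rho_I)$. Each component has at most $m$ classes. In particular, if $\sigma=0$ then every pair is $(1,1)$, and if the ranks are equal then $b_i$ determines $\rho_i$.

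Put $D_I=D(\gamma_I)>0$. By Lemma 1, this maximum is attained at some $t$ supported on $I$. For that $t$,
$$\Gamma(t/2,b_I;\gamma)\ge\tfrac14\langle t,\gamma\rangle-\tfrac18\omega(t,\gamma)=D_I/4 .$$
Thus $D_I/b_I\le4R_C(\gamma)$ for $I\subseteq C$, and
$$\sum_ID_I/b_I\le4mR(\gamma)\le4\Delta/K.\tag{9}$$

**Step 2: the instance.** Set
$$\kappa=\frac1{8B},\qquad\eta=\frac1{480B},\qquad n=40960pK^2,\qquad T_I=\lceil4K/b_I\rceil\le5K/b_I .$$
For each class $I$ and each $a\in\{1,\dots,\rho_I\}$, take a chain $(h_{I,a},W_{I,a})$ of length $T_I$ with its own vectors $v_l$.

For $i\in I$, let $X_i^{(a)}$ be the $a$th consecutive segment of length $nT_I$ in row $a$ of $X_i$. These segments exist because $\rho_I\le r_i$ and $\rho_InT_I\le5Kn\le n_i$. They occupy distinct rows and disjoint columns, and $\|X_i^{(a)}\|_2\le\|X_i\|_{(i)}$.

Define
$$z_{I,a}(X)=\frac\kappa{D_I}\sum_{i\in I}\gamma_iX_i^{(a)},\qquad f_I(X)=\frac{\eta D_I}{\kappa\rho_I}\sum_{a=1}^{\rho_I}h_{I,a}(z_{I,a}(X)),\qquad f=\sum_If_I .$$
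Let $\xi=(\xi_I)$ have independent entries, with $\xi_I$ uniform on $\{1,\dots,b_I\}$. Obtain $f_\xi$ from $f$ by replacing each $h_{I,a}$ with
$$h_{I,a}-W_{I,a}+b_I\mathbf 1\{\xi_I=a\}\,W_{I,a}.$$
Then $\mathbb Ef_\xi=f$, and $f$ is a sum over the components of $\mathcal P$. By Lemma 4(a) and (9),
$$f(0)-\inf f\le\sum_I3T_I\eta D_I/\kappa\le60\eta\Delta/\kappa=\Delta .$$

The rows of $\nabla_if$ are orthogonal, so its nuclear norm is the sum of their lengths. For $i\in I$ this gives
$$g_i(X)=\eta\gamma_iG_I(X),\qquad G_I(X):=\frac1{\rho_I}\sum_a\|\nabla h_{I,a}(z_{I,a}(X))\|_2.\tag{10}$$

**Step 3: the noise.** The stochastic gradient is unbiased. It is exact in layers with $\gamma_i=0$ or $b_i=1$. For any other $i\in I$, Lemma 4(c) gives
$$\|\nabla_if_\xi-\nabla_if\|_{(i)\star}\le\eta B\gamma_i\Big(1+\frac{b_I}{\rho_I}\mathbf 1\{\xi_I\le\rho_I\}\Big).$$
The $L^\alpha$ norm of the right side is at most $2\eta B\gamma_i(b_I/\rho_I)^{1/\nu}$. By (8), this is at most $64\eta B\sigma_i\le\sigma_i$. So Assumption 2 holds.

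**Step 4: smoothness.** Let $t\in\mathcal T$ and $\|U_i\|_{(i)}\le t_i$ for all $i$. Fix a class $I$, and put $\tau=\langle t_I,\gamma\rangle$ and $\delta=\kappa\tau/D_I$. Then $\|z_{I,a}(U)\|_2\le\delta$.

Let $\zeta=\min\{1,G_I(X)\}$ if $\delta\le1$, and $\zeta=1$ otherwise. By Lemma 4(b), for $s\in[0,1]$,
$$\frac1{\rho_I}\sum_a\big\|\nabla h_{I,a}(z_{I,a}(X+sU))-\nabla h_{I,a}(z_{I,a}(X))\big\|_2\le B\zeta s\delta.\tag{11}$$
We claim that
$$\frac{\eta\zeta\tau^2}{8D_I}\le\omega(t_I,g(X)).\tag{12}$$

Lemma 3, applied to $\gamma_I$ and $t_I$, gives $\tau^2\le4D_I\omega(t_I,\gamma)$.

- If $\delta\le1$, then $\eta\zeta\le1$, and $\eta\zeta\gamma_i\le g_i(X)$ for $i\in I$ by (10). Hence $\eta\zeta\,\omega(t_I,\gamma)\le\omega(t_I,g(X))$, which gives (12).
- If $\delta>1$, then $\tau>8D_I$. Lemma 1 gives $\tau^2\le4D_I(t_I^\top L^0t_I+\tau)\le4D_I\,t_I^\top L^0t_I+\tau^2/2$. So $\tau^2\le8D_I\,t_I^\top L^0t_I$, which again gives (12).

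Integrating (11) and using (12),
$$|f_I(X+U)-f_I(X)-\langle\nabla f_I(X),U\rangle|\le\frac{\eta D_I}\kappa\cdot\frac{B\zeta\delta^2}2=\frac{\eta\zeta\tau^2}{16D_I}\le\tfrac12\omega(t_I,g(X)).$$
All matrix entries are nonnegative, so $\sum_I\omega(t_I,g)\le\omega(t,g)$. This proves Assumption 1.

In the separable model, each class is a singleton $\{i\}$. Take $t_i=\|U_i\|_{(i)}>0$ with $L^1_it_i\le1$. Then (11) and (12) give
$$\|\nabla_if(X+U)-\nabla_if(X)\|_{(i)\star}\le\eta\gamma_iB\zeta\delta=\frac{\eta\zeta\tau^2}{8D_It_i}\le\big(L^0_i+L^1_ig_i(X)\big)t_i .$$
This is the local form of (1).

**Step 5: limited progress.** Draw all the vectors $v_l$ independently and uniformly from the standard basis of $\mathbb R^n$. There are at most $\sum_I\rho_IT_I\le5Kp$ of them. We may assume that the algorithm makes exactly $K$ queries.

The *counter* of chain $(I,a)$ is the number of queries so far with $\xi_I=a$. Call its vector $v_l$ *exposed* once the counter is at least $l$.

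Consider a surrogate run with the same seed and the same samples $\xi$. A chain whose counter before a query is $k<T_I$ answers using the formulas of Lemma 4(d), whether or not they are valid at that point. All other chains answer truthfully. Given the seed and all samples, each surrogate query, and the surrogate output, is a function of the vectors exposed before it. It is therefore independent of the unexposed vectors.

For a fixed $x_l$, at most $1024$ basis vectors give $y_l\ge1/32$. So the probability that this happens for an unexposed vector, at some surrogate query or at the output, is at most
$$(K+1)\cdot5Kp\cdot1024/n\le1/4 .$$
Outside this event, Lemma 4(d) and induction show that the surrogate and actual runs coincide.

Fix a chain $(I,a)$. Its final counter has mean $K/b_I$, so by Markov's inequality it reaches $T_I$ with probability at most $1/4$. With probability at least $1/2$, the actual output therefore has $y_{T_I}<1/32$ in this chain. Lemma 4(a) gives $\mathbb EG_I(\hat X)\ge1/24$. By (10),
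$$\mathbb E\langle w,g(\hat X)\rangle\ge\frac\eta{24}\langle w,\gamma\rangle=\frac\eta{24}\,\mathcal E_K(\Delta/m).$$
This is an average over the vectors $v_l$, so some fixed choice of them satisfies the same bound. The theorem follows with $c=\eta/24$. ∎
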